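# ON PRESCRIBING THE ERRORS OF A HALPERN-TYPE ALGORITHM FOR PROXIMAL SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse of the strong convergence theorem of Witthayarat, Cho, and Cholamjiak for their self-adaptive Halpern-type algorithm. In addition to their conditions, suppose that the weights $\alpha_n$ decrease strictly, that $\alpha_{n+1}/\alpha_n\to1$, and that the relaxation parameters satisfy $\rho_n\ge2$. Let $\{e_n\}$ be positive and eventually nonincreasing, with $e_{n+1}>\alpha_n$ and $e_n/\alpha_n\to\infty$. Then $\{e_n\}$ is, term by term, the error sequence of some problem with anchor at distance 1 from the solution set if and only if $e_n\to0$ and $e_{n+1}<\alpha_n+(1-\alpha_n)e_n$. Five unknowns and an isometric operator suffice. Examples show that neither the bound 2 nor eventual monotonicity can be dropped. For power weights and arbitrary admissible $\rho_n$, we also characterize the tails that decay polynomially and satisfy $e_{n+1}/e_n\to1$ and $e_n/\alpha_n\to\infty$.

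*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 90C25.

*Keywords.* split feasibility problem, Halpern-type algorithm, self-adaptive stepsize, prescribed convergence curve.

## 1. Introduction and preliminaries

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $f$ and $g$ are proper lower semicontinuous convex functions on $H_1$ and $H_2$. The *proximal split feasibility problem* asks for a point of
$$\Omega=\arg\min f\cap A^{-1}(\arg\min g),$$
which we always assume to be nonempty. For indicator functions $f=\delta_C$ and $g=\delta_Q$, it is the split feasibility problem of Censor and Elfving [5].

The stepsize of Byrne's CQ algorithm [4] depends on $\|A\|$. López et al. [9] replaced it by a Polyak-type stepsize computed from the current residual, and Moudafi and Thakur [10] carried this idea over to proximity operators. Witthayarat, Cho, and Cholamjiak [12, Algorithm I] combined an explicit stepsize of this kind with Halpern's anchoring [7]. Given $u,x_0\in H_1$, $\lambda>0$, $\{\alpha_n\}\subset(0,1)$, and $\{\rho_n\}\subset(0,4)$, put $t_n=\rho_n/2$. Their algorithm reads
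$$
\begin{gathered}
r_n=(I-\operatorname{prox}_{\lambda g})Ax_n,\qquad d_n=\frac{\|r_n\|^2}{\|A^*r_n\|^2}A^*r_n,\qquad y_n=x_n-t_nd_n,\\
p_n=\operatorname{prox}_{\lambda f}y_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)p_n\qquad(n\ge0).
\end{gathered}\tag{1.1}
$$
Here $A^*r_n$ is the vector denoted by $\nabla h(x_n)$ in [12, (2.3)], and $d_n=0$ when this vector vanishes.

**Theorem 1.1** ([12, Theorem 2.1]). *The sequence (1.1) converges strongly to $z=P_\Omega u$ provided that*

- (C1) $\alpha_n\to0$,
- (C2) $\sum_n\alpha_n=\infty$,
- (C3) $\liminf_n\rho_n(4-\rho_n)>0$.

We assume (C1)–(C3) from now on. Firm nonexpansiveness gives $\langle r_n,A(x_n-z)\rangle\ge\|r_n\|^2$. Hence $d_n=0$ only if $r_n=0$, and, as in [12],
$$\|d_n\|\le\|x_n-z\|,\qquad \|r_n\|\le\|A\|\,\|d_n\|,\tag{1.2}$$
$$\|p_n-z\|^2\le\|x_n-z\|^2-t_n(2-t_n)\|d_n\|^2-\|y_n-p_n\|^2.\tag{1.3}$$
In particular, the errors $e_n=\|x_n-z\|$ satisfy
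$$e_{n+1}\le\alpha_n\|u-z\|+(1-\alpha_n)e_n.\tag{1.4}$$
This is inequality (2.7) of [12], where it serves to show boundedness.

How much more can be proved about $\{e_n\}$? Even the ideal step $p_n=z$ leaves the error $\alpha_n\|u-z\|$, so we consider sequences above this level. Under the hypotheses of Theorem 2.1, we show that convergence and the strict form of (1.4) are the only restrictions. Every sequence that obeys them is produced exactly, for all $n$, by a single finite-dimensional problem.

The model for this statement is the theorem of Greenbaum, Pták, and Strakoš [6] that GMRES can produce any finite nonincreasing residual curve. There the dimension grows with the length of the curve. Results on arbitrarily slow convergence, such as that of Bauschke, Deutsch, and Hundal [2] for alternating projections, bound the error from below but do not prescribe it. Closer to (1.1), Barros et al. [1] obtain upper bounds for Halpern iterations of quasi-nonexpansive operators under Hölder error bounds, and He et al. [8] establish tight worst-case rates for the unanchored Polyak stepsize. We know of no earlier exact description of error sequences for a Halpern-type method.

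We shall choose the orbit first and fit the problem to it afterwards. This strategy is familiar from convex interpolation [11] and from the counterexamples of Bolte and Pauwels [3]. The following lemma adapts it to the self-adaptive stepsize.

**Lemma 1.2.** *Let $C$ be a linear subspace of a Euclidean space $V$. Let $u,x_n\in V$ satisfy $x_n\to0$ and*
$$p_n:=\frac{x_{n+1}-\alpha_nu}{1-\alpha_n}\in C.\tag{1.5}$$
*Let $\ell_n$ be affine functions on $V$, with gradients $a_n$, such that $\psi_n:=\ell_n(x_n)$ is positive and tends to $0$. Let $\mu_n>0$, and suppose that $\gamma_n:=(t_n\psi_n/\mu_n)^{1/2}$ is bounded and that*

(a) *$p_n=P_C(x_n-\mu_na_n)$ and $\mu_n\|a_n\|^2\le t_n\psi_n$ for all $n$;*

(b) *for some $c>0$, $\ell_i(x_j)\le\big(1-c(\gamma_i^2+\gamma_j^2)\big)\psi_j$ whenever $i\ne j$.*

*Define $A:V\times\mathbb R\to V\times\mathbb R^2$ by $A(x,s)=(x,s,0)$. Then there is a compact convex set $Q$ such that (1.1), with $f=\delta_{C\times\{0\}}$, $g=\delta_Q$, and anchor $(u,0)$, generates the points $(x_n,0)$. For this problem, $z=0$.*

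*Proof.* Replacing $\ell_n,\mu_n$ by $\varepsilon\ell_n,\mu_n/\varepsilon$ preserves (a) and replaces $\gamma_n,c$ by $\varepsilon\gamma_n,c/\varepsilon^2$. So we may assume that $\gamma_n\le1$ and $c=2$. By (a), $\|a_n\|\le\gamma_n$. Define
$$\nu_n=\Big(a_n,\sqrt{\gamma_n^2-\|a_n\|^2},\sqrt{1-\gamma_n^2}\Big),\qquad q_n=(x_n,0,0)-\psi_n\nu_n,$$
and let $Q$ be the closed convex hull of $\{q_n\}$. Since $\|\nu_n\|=1$, we have $q_n\to0$. Thus $Q$ is compact and $0\in\Omega$. Moreover,
$$\langle\nu_i,\nu_j\rangle\ge\sqrt{(1-\gamma_i^2)(1-\gamma_j^2)}-\gamma_i\gamma_j\ge1-2(\gamma_i^2+\gamma_j^2).$$
Hence (b) gives, for $i\neq j$,
$$\langle\nu_i,q_j-q_i\rangle=\ell_i(x_j)-\psi_j\langle\nu_i,\nu_j\rangle\le0.$$
Therefore $P_QA(x_n,0)=q_n$. At the point $(x_n,0)$ we thus have $r_n=\psi_n\nu_n$, $\|A^*r_n\|=\psi_n\gamma_n$, and
$$t_nd_n=\mu_n\Big(a_n,\sqrt{\gamma_n^2-\|a_n\|^2}\Big).$$
By (a) and (1.5), the next iterate is $(x_{n+1},0)$. Since $x_n\to0$, Theorem 1.1 gives $z=0$. □

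## 2. Main results

We call $\{e_n\}$ *attainable* if $e_n=\|x_n-z\|$ for all $n\ge0$ in some run of (1.1) with $\|u-z\|=1$. The parameters $\alpha_n,\rho_n,\lambda$ are given, while the spaces and $f,g,A,u,x_0$ may be chosen. We use one further condition, which holds in both numerical examples of [12]:

- (C4) $\{\alpha_n\}$ is strictly decreasing and $\alpha_{n+1}/\alpha_n\to1$.

We write $\alpha_{-1}=1$ and $\beta_n=\alpha_n/(1-\alpha_n)$.

**Theorem 2.1.** *Assume (C1)–(C4) and $\rho_n\ge2$ for all $n$. Let $\{e_n\}$ be a positive, eventually nonincreasing sequence such that*
$$e_{n+1}>\alpha_n\quad(n\ge0),\qquad e_n/\alpha_n\to\infty.\tag{2.1}$$
*Then the following are equivalent:*

(i) *$\{e_n\}$ is attainable;*

(ii) *$e_n\to0$, and $e_{n+1}<\alpha_n+(1-\alpha_n)e_n$ for all $n$;*

(iii) *$\{e_n\}$ is attainable with $A$ the inclusion of $\mathbb R^5$ in $\mathbb R^6$, $f$ the indicator function of a linear subspace, and $g$ the indicator function of a compact convex set.*

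*Proof.* Clearly (iii) implies (i). Assume (i). Theorem 1.1 gives $e_n\to0$. If equality held in (1.4), then $p_n-z=e_n(u-z)$, and (1.3) would give $d_n=0$ and $p_n=y_n=x_n$. Thus $x_n\in\Omega$ and $\langle u-z,x_n-z\rangle=e_n>0$, contrary to $z=P_\Omega u$. This proves (ii).

Now assume (ii). We build an orbit out of finite blocks. In each block it moves along a straight line and then takes two short sideways steps. These two steps carry it, permanently, into the region where all the affine functions of that block are negative. Each block can then be scaled independently of the earlier ones, which will give condition (b) of Lemma 1.2.

**Step 1: separating the values.** For $0<\eta<\min\{e_0,1/2\}$, put
$$\kappa=\sqrt{1-\eta^2},\qquad E_n=\kappa^{-1}\sqrt{e_n^2-\eta^2\alpha_{n-1}^2}.$$
Uniformly in $\eta$, we have
$$0\le e_n/\kappa-E_n\le\alpha_{n-1}^2/e_n=o(\alpha_n),\qquad \sup_{j\ge n}E_j\le E_n+o(\alpha_n).\tag{2.2}$$
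Consequently,
$$\alpha_n<E_{n+1}<\alpha_n+(1-\alpha_n)E_n\tag{2.3}$$
holds beyond an index independent of $\eta$. For small $\eta$ it holds for all $n$, by continuity. For $i\ne j$, at most one $\eta$ gives $E_i=E_j$. We can therefore fix $\eta$ so that (2.3) holds and the $E_n$ are pairwise distinct.

In Steps 2–5 we work in $\mathbb R^3$, with $u=(1,1,0)/\sqrt2$. Given points $x_n$, define $p_n$ by (1.5) and put
$$F_n=x_n-p_n=x_n-x_{n+1}+\beta_n(u-x_{n+1}).\tag{2.4}$$
We shall construct points with $\|x_n\|=E_n$, a partition of the indices into consecutive finite blocks, and affine functions $\ell_n$ such that

- (B1) $F_n\ne0$, $\nabla\ell_n$ is a positive multiple of $F_n$, and $\ell_n(p_n)\ge0$;
- (B2) $\ell_i(x_j)<\ell_j(x_j)$ for distinct $i,j$ in the same block;
- (B3) $\ell_i(x_j)\le0$ if $j$ belongs to a later block than $i$.

**Step 2: directions and turning times.** For the first, third, fifth, … blocks, set
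$$v=\frac{(1,0,1)}{\sqrt2},\qquad v^*=\frac{(0,1,1)}{\sqrt2},\qquad w=(0,1,0),\qquad w'=\frac{(-2,1,2)}3.$$
For the other blocks, exchange the first two coordinates. This fixes $u$ and interchanges $v$ and $v^*$. In both cases the pairwise inner products of $u,v,v^*$ equal $1/2$, and
$$w,w'\perp v,\qquad\langle w,u\rangle=\langle w,v^*\rangle=\tfrac1{\sqrt2},\qquad\langle w',w\rangle=\tfrac13,\qquad\langle w',u\rangle<0.$$

There is an absolute constant $\varepsilon_0>0$ with the following property. Let $b$ be a unit vector within $2\varepsilon_0$ of $u$ or of $v^*$, and let
$$F=ab+\beta(u+\zeta),\qquad a\ge0,\quad\beta>0,\quad\|\zeta\|\le\varepsilon_0.\tag{2.5}$$
Then $\langle b,v\rangle>1/3$, $\langle F,b\rangle>0$, and $G=F/\langle F,b\rangle$ satisfies
$$\|G\|<3,\qquad\langle G,w\rangle>\tfrac12,\qquad\langle G,v\rangle>\tfrac13.\tag{2.6}$$
To see this, normalize $a+\beta=1$. For $\varepsilon_0=0$ we have $\langle b,v\rangle=1/2$, $\|F\|\le1$, $\langle F,b\rangle\in[1/2,1]$, $\langle F,w\rangle=1/\sqrt2$, and $\langle F,v\rangle=1/2$. The claim follows by uniform continuity.

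Put $D_i=E_i-4\alpha_{i-1}$. By (2.1) and (2.2), we can fix $n_*$ such that, for $i\ge n_*$,
$$D_i>0,\qquad E_{i+1}+\frac{3(E_{i+1}-E_i)^+}{\alpha_i}\le\varepsilon_0,\qquad3\beta_i(1+E_{i+1})<4\alpha_i.\tag{2.7}$$
Call $n\ge n_*$ a *record* if $D_n\le D_i$ for $n_*\le i\le n$. Call a record *good* if $E_n-E_{n+2}\le5\alpha_n$. There are infinitely many records, because $0<D_n\to0$.

We claim that infinitely many records are good. If a large record $n$ is not good, then $D_{n+2}<E_n-5\alpha_n\le D_n$, so $n+1$ or $n+2$ is a record. If the claim failed, the records would eventually have gaps at most 2, and the sum of $\alpha_n$ over them would diverge. By (2.2), all large records would also satisfy $e_n-e_{n+2}\ge4\kappa\alpha_n$. This is impossible, since $\sum_n(e_n-e_{n+2})$ converges and its terms are eventually nonnegative.

Every sufficiently large good record $n$ satisfies
$$E_i-E_n\ge4(\alpha_{i-1}-\alpha_{n-1})\qquad(n_*\le i\le n),\tag{2.8}$$
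$$|E_{n+1}-E_n|\le6\alpha_n,\qquad|E_{n+2}-E_n|\le6\alpha_n.\tag{2.9}$$

**Step 3: the straight part of a block.** Let $m$ be the first index of the block. Either $m=0$, or $m>n_*$ and $x_m$ has already been defined, with
$$\|x_m/E_m-v^*\|\le\varepsilon_0.\tag{2.10}$$
The block will be $\{m,\dots,n+1\}$, where $n$ is a good record, taken as large as needed. Put
$$x_n=E_nv,\qquad\omega=4\alpha_{n-1}.$$
Let $b=u$ if $m=0$, and let $b=(x_m-x_n)/\|x_m-x_n\|$ otherwise. For large $n$, the vector $b$ is within $2\varepsilon_0$ of $u$ or $v^*$. Thus the convex function $s\mapsto\|x_n+sb\|$ has derivative in $[1/3,1]$ on $[0,\infty)$.

We have $E_i>E_n$ for $m\le i<n$. This follows from (2.8) if $i\ge n_*$, and from $E_n\to0$ otherwise. Hence there are unique, pairwise distinct numbers $s_i>0$ such that
$$x_i:=x_n+s_ib\quad\text{has norm }E_i\qquad(m\le i<n).$$
When $m>0$, this agrees with the given $x_m$. Put $s_n=0$ and
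$$G_i=\frac{F_i}{\langle F_i,b\rangle},\qquad\ell_i(y)=\omega+\langle G_i,y-x_n\rangle\qquad(m\le i<n).$$

We check that $\langle F_i,b\rangle>0$, that $G_i$ satisfies (2.6), and that $\ell_i(p_i)>0$. First let $i\ge n_*$. Since $(s_{i+1}-s_i)^+\le3(E_{i+1}-E_i)^+$, formulas (2.4) and (2.7) show that $F_i$ has the form (2.5), with $a=(s_i-s_{i+1})^+$. This gives the first two assertions. Also $s_{i+1}\ge E_{i+1}-E_n$, so (2.8) yields
$$\ell_i(p_i)=\omega+s_{i+1}-\beta_i\langle G_i,u-x_{i+1}\rangle\ge4\alpha_i-3\beta_i(1+E_{i+1})>0.$$

The finitely many indices $i<n_*$ occur only in the first block. For these, as $n\to\infty$, we have $x_i\to E_iu$ and $p_i\to\pi_iu$, where
$$\pi_i=\frac{E_{i+1}-\alpha_i}{1-\alpha_i}\in(0,E_i)$$
by (2.3). Hence $\langle F_i,b\rangle\to E_i-\pi_i>0$, $G_i\to u$, and $\ell_i(p_i)\to\pi_i>0$. All three assertions follow for large $n$.

Finally, note that
$$\ell_i(x_j)=\omega+s_j\qquad(m\le i<n,\ m\le j\le n).\tag{2.11}$$

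**Step 4: the two sideways steps.** Let $K$ be a large absolute constant. In this step the constants in $O(\cdot)$ are absolute, and each estimate holds once $n$ is large in terms of $K$. Define
$$x_{n+1}=x_n-\alpha_n(K^2w+\theta v),\qquad x_{n+2}=x_n-\alpha_n(K^2w+Kw'+\theta'v).$$
Since $w,w'\perp v$ and $\alpha_n=o(E_n)$, (2.9) allows us to choose $|\theta|,|\theta'|\le7$ so that these points have norms $E_{n+1}$ and $E_{n+2}$. By (2.4),
$$F_n=\alpha_n\big(K^2w+O(1)\big),\qquad F_{n+1}=\alpha_n\big(Kw'+O(1)\big).$$
Set
$$\ell_n(y)=\omega\frac{\langle F_n,y-p_n\rangle}{\|F_n\|^2},\qquad\ell_{n+1}(y)=\frac{\omega}{K^{3/2}}\frac{\langle F_{n+1},y-p_{n+1}\rangle}{\|F_{n+1}\|^2}.$$
Both functions satisfy (B1).

We claim that every $\ell_i$ of the block is negative at $0$ and at
$$\bar x=(1+\alpha_n/E_{n+2})x_{n+2}.$$
For $i<n$, (2.6) gives $\ell_i(0)\le\omega-E_n/3<0$ and
$$\ell_i(y)\le\alpha_n\big(-K^2/2+O(K)\big)<0\qquad\text{for }y\in\{x_{n+1},\bar x\}.\tag{2.12}$$
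For $i\in\{n,n+1\}$, we have $p_i=x_{i+1}-\beta_i(u-x_{i+1})$ and $x_{i+1}=E_n(v+o(1))$. Thus $\|p_i\|^2=E_{i+1}^2-(1+o(1))\alpha_nE_n$. By (2.2),
$$2\langle F_i,p_i\rangle=E_i^2-\|p_i\|^2-\|F_i\|^2\ge(1-o(1))\alpha_nE_n>0,$$
so $\ell_i(0)<0$. Furthermore,
$$\bar x-p_n=-\alpha_n\big(Kw'+O(1)\big),\qquad\bar x-p_{n+1}=\alpha_n\big(u+v+o(1)\big).$$
It follows that
$$\langle F_n,\bar x-p_n\rangle=-\alpha_n^2\big(K^3/3+O(K^2)\big)<0,$$
$$\langle F_{n+1},\bar x-p_{n+1}\rangle=\alpha_n^2\big(K\langle w',u\rangle+O(1)\big)<0.$$
This proves the claim.

Next we verify (B2). We have
$$\ell_n(x_n)=\omega,\quad \ell_{n+1}(x_{n+1})=K^{-3/2}\omega,\quad\|\nabla\ell_n\|=O(K^{-2}),\quad\|\nabla\ell_{n+1}\|=O(K^{-5/2}).$$
For large $K$, both gradients have norm less than 1, and
$$\ell_n(x_{n+1})=O(K^{-2})\omega<K^{-3/2}\omega,\qquad\ell_{n+1}(x_n)=O(K^{-1/2})\omega<\omega.$$
Consequently, $\ell_n(x_j)$ and $\ell_{n+1}(x_j)$ are less than $\omega+s_j=\ell_j(x_j)$ for $m\le j<n$. Together with (2.12), this proves (B2) except for the pairs in (2.11), where equality holds.

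To treat those pairs, put $\Psi(s)=\omega+s+\varepsilon s^2$ and replace $\ell_i$, for $m\le i<n$, by
$$y\mapsto\Psi(s_i)+\Psi'(s_i)\langle G_i,y-x_i\rangle.$$
For $\varepsilon=0$ this is the old function, so the finitely many strict inequalities proved above persist for small $\varepsilon>0$. The remaining cases of (B2) now follow because $\Psi$ is strictly convex and the $s_i$ are distinct.

**Step 5: joining the blocks.** For large $n$, the point $x_{n+2}$ satisfies (2.10) for the next block, and (2.2) gives $E_j\le\|\bar x\|$ for all $j\ge n+2$. The functions of the completed block are negative on the segment $[0,\bar x]$. Hence they are negative on its $r$-neighborhood $U$ for some $r>0$.

Let $n'$ and $b'$ be the good record and the direction used in the next block. Its straight part consists of points $x_{n'}+s_jb'$ with $0\le s_j\le E_j\le\|\bar x\|$. As $n'\to\infty$, we have $x_{n'}\to0$ and $b'\to\bar x/\|\bar x\|$. So these points all lie in $U$ when $n'$ is large. We also require that $E_j<r$ for every $j>n'$. Then all subsequent points lie in $U$ too. This gives (B3) and completes the induction.

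**Step 6: constructing the problem.** We apply Lemma 1.2 with $V=\mathbb R^3\times\mathbb R$ and $C=\mathbb R^3\times\{0\}$. Take the anchor $(\kappa u,\eta)$, the points $(\kappa x_n,\eta\alpha_{n-1})$, and the functions $(y,s)\mapsto\ell_n(y/\kappa)$. The anchor has norm 1, the points have norms $e_n$, and the vectors in (1.5) are $(\kappa p_n,0)\in C$.

By (B1), there is $\mu_n>0$ with $\mu_na_n=(\kappa F_n,0)$. Since $t_n\ge1$,
$$0<\mu_n\|a_n\|^2=\langle\nabla\ell_n,F_n\rangle=\psi_n-\ell_n(p_n)\le\psi_n\le t_n\psi_n.$$
Thus (a) holds.

Now multiply the functions in the $k$th block by $\varepsilon_k>0$ and divide the corresponding $\mu_n$ by $\varepsilon_k$. This preserves (a), (B2), and (B3), and multiplies $\gamma_n$ by $\varepsilon_k$. Choose the $\varepsilon_k$ successively, so small that the following hold for every $i$ in the $k$th block:

- $\gamma_i\le1/4$ and $\psi_i\le1/k$;
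- (b) holds with $c=2$ for every other $j$ in that block, which is possible by (B2);
- $\ell_i(x_j)\le\frac34\psi_j$ for every $j$ in an earlier block.

Since $1-2(\gamma_i^2+\gamma_j^2)\ge3/4$, these conditions and (B3) give (b) for all $i\ne j$. Lemma 1.2 yields (iii). □

**Corollary 2.2.** *Assume (C1)–(C4) and $\rho_n\ge2$ for all $n$.*

(1) *Every nonincreasing null sequence in $(0,1)$ that satisfies (2.1) is attainable.*

(2) *Let $N\ge1$. Positive numbers $e_0,\dots,e_N$ with $e_{n+1}>\alpha_n$ for $n<N$ begin an attainable sequence if and only if $e_{n+1}<\alpha_n+(1-\alpha_n)e_n$ for $n<N$.*

*Proof.* In (1) we have $e_{n+1}\le e_n<\alpha_n+(1-\alpha_n)e_n$. In (2), necessity was shown at the start of the preceding proof. For sufficiency, put $e_n=\min\{e_N,\sqrt{\alpha_{n-1}}\}$ for $n>N$ and apply Theorem 2.1. □

For tails that decay polynomially and have no abrupt drops, we need neither monotonicity nor the bound $\rho_n\ge2$. In the next result $\|u-z\|$ is not normalized.

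**Theorem 2.3.** *Let $\alpha_n=\alpha_0(n+1)^{-q}$ with $0<q\le1$, and assume (C3). Let $e_n>0$ satisfy*
$$e_{n+1}/e_n\to1,\qquad e_n/\alpha_n\to\infty,\qquad e_n=O(n^{-\sigma})\ \text{ for some }\sigma>0.$$
*Then some run of (1.1) has $\|x_n-z\|=e_n$ for all large $n$ if and only if*
$$\sup_n\frac{e_{n+1}-e_n}{\alpha_n}<\infty.\tag{2.13}$$
*In that case, $A$ can be taken to be the inclusion of $\mathbb R^3$ in $\mathbb R^4$, and $f,g$ to be indicator functions.*

*Proof.* Necessity follows from (1.4). Conversely, choose $R>0$ with $e_{n+1}-e_n\le(R-2)\alpha_n$ for all $n$. Choose $m\ge2$ with $(2m-1)\sigma\ge5$, and put $\theta=\inf_nt_n/m\in(0,1)$. We use Lemma 1.2 with
$$V=\mathbb R^2,\qquad C=\mathbb R\times\{0\},\qquad u=(R,1),\qquad x_n=(\xi_n,\alpha_{n-1}).$$
Then $p_n=(\xi_n-F_n,0)$, where $F_n=\xi_n-\xi_{n+1}+\beta_n(R-\xi_{n+1})$.

For $n\ge N$, put $\xi_n=(e_n^2-\alpha_{n-1}^2)^{1/2}=e_n+o(\alpha_n)$. If $N$ is large, then
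$$\alpha_n\le F_n\le\theta\xi_n\qquad(n\ge N).$$
For $n<N$, impose $F_n=\theta\xi_n$, that is,
$$\xi_{n+1}=\alpha_nR+(1-\alpha_n)(1-\theta)\xi_n.$$
Started at $\xi_0=0$, this recursion gives $\xi_N=O(\alpha_N)$, because $\alpha_{n+1}/\alpha_n\to1$. For large $N$, this is less than the prescribed value. Since $\xi_N$ is a strictly increasing affine function of $\xi_0$, some $\xi_0>0$ gives the prescribed value.

Let $\ell_n$ be the tangent function of $\|\cdot\|^m$ at $x_n$, and put $\mu_n=F_n/(m\|x_n\|^{m-2}\xi_n)$. Then $p_n=P_C(x_n-\mu_na_n)$ and $\mu_n\|a_n\|^2=mF_n\psi_n/\xi_n\le t_n\psi_n$, so (a) holds. Also,
$$\gamma_n^2=t_nm\|x_n\|^{2m-2}\xi_n/F_n=O\big((n+1)^{-4}\big).\tag{2.14}$$

Convexity of $s\mapsto s^{m/2}$ gives
$$\psi_j-\ell_i(x_j)\ge\tfrac m2\|x_i\|^{m-2}\|x_i-x_j\|^2.$$
We use this when $\|x_i\|\ge\|x_j\|/(2m)$. Otherwise, $\ell_i(x_j)\le m\|x_i\|^{m-1}\|x_j\|\le\psi_j/2$. As $\{x_n\}$ is bounded, the two cases give a constant $c_1>0$ with
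$$\psi_j-\ell_i(x_j)\ge c_1\psi_j\|x_i-x_j\|^2.$$
Finally, for $i\ne j$ and some $c_2>0$,
$$\|x_i-x_j\|\ge|\alpha_{i-1}-\alpha_{j-1}|\ge c_2(1+\min\{i,j\})^{-2}.$$
Together with (2.14), this proves (b), and Lemma 1.2 applies. □

*Remark 2.4.* We record the scope of these results.

(1) The operator in both constructions is an isometry. Hence finite dimension and good conditioning of $A^*A$ do not restrict the error curves in these classes.

(2) If the $e_n$ in Theorem 2.1 are pairwise distinct, we may take $\eta=0$. The anchor and the orbit then lie in the constraint subspace, so the result also covers Algorithm II of [12].

(3) We make no claim about infinite sequences that violate $e_n/\alpha_n\to\infty$, and we do not characterize all nonmonotone ones. Example 3.3 shows that the latter obey additional restrictions.

## 3. Examples

The first example shows that the self-adaptive stepsize is essential to Theorem 2.1. The other two show that its hypotheses on $\rho_n$ and on monotonicity cannot be dropped. In those two we assume (C1)–(C4) and translate so that $z=0$.

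**Example 3.1.** Let $\alpha_n=1/(n+2)$ and $\rho_n=2$. By Corollary 2.2, the staircase
$$e_n=\frac3{4+\lfloor\log_2(n+1)\rfloor}$$
is attainable.

With a fixed stepsize in $(0,2/\|A\|^2)$, the algorithm instead becomes $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ with $T$ nonexpansive. Then, for some constant $M$,
$$(n+2)\|x_{n+1}-x_n\|\le(n+1)\|x_n-x_{n-1}\|+\frac M{n+1}.$$
So consecutive errors differ by $O(n^{-1}\log n)$. The staircase has infinitely many drops of order $(\log n)^{-2}$, and hence no such iteration produces it, in any Hilbert space.

**Example 3.2.** Suppose that $\rho_m<2$ for a single index $m\ge1$. For small $\varepsilon>0$, let
$$e_0=\dots=e_m=1-\varepsilon,\qquad e_{m+1}=\alpha_m+\varepsilon,$$
and let $e_n=\min\{e_{m+1},\sqrt{\alpha_{n-1}}\}$ for $n>m+1$. This sequence is nonincreasing and satisfies (2.1) and (ii). We show that it is not attainable.

Suppose that it is. With $\alpha=\alpha_{m-1}$, we have $\|p_{m-1}\|\le1-\varepsilon$ and
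$$(1-\varepsilon)^2=\alpha+(1-\alpha)\|p_{m-1}\|^2-\alpha(1-\alpha)\|u-p_{m-1}\|^2.$$
Thus $\|u-p_{m-1}\|=O(\sqrt\varepsilon)$ and $\|p_{m-1}\|^2=1-O(\varepsilon)$, with constants depending only on $\alpha$. By (1.3), the points $y_{m-1}$, $p_{m-1}$, and $x_m$ are all within $O(\sqrt\varepsilon)$ of $u$. Nonexpansiveness and (1.2) give
$$\|p_m-p_{m-1}\|\le\|y_m-y_{m-1}\|\le t_m+O(\sqrt\varepsilon).$$
Therefore
$$e_{m+1}\ge1-(1-\alpha_m)\|p_m-u\|\ge\alpha_m+(1-\alpha_m)(1-t_m)-O(\sqrt\varepsilon).$$
Since $t_m<1$, this is a contradiction for small $\varepsilon$.

**Example 3.3.** We construct a sequence that satisfies (2.1) and (ii) but is not attainable. When $\rho_n\ge2$, each of its initial segments nevertheless begins an attainable sequence, by Corollary 2.2.

Put
$$L_0=\sqrt{\alpha_0},\qquad L_{n+1}=\max\{\sqrt{\alpha_{n+1}},(1-\alpha_n)L_n\},\qquad\varepsilon_n=\alpha_n\exp(-4^n).$$
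Then $L_n$ decreases to $0$. Start with $e_0=1/2$. If $e_n\ge L_n$ and $\alpha_n<1/4$, call $n$ a *fall* and put $e_{n+1}=e_n/2$. Otherwise call $n$ a *rise* and put
$$e_{n+1}=\alpha_n+(1-\alpha_n)(1-\varepsilon_n)e_n.$$

A fall multiplies $e_n/L_n$ by at most $2/3$, and a late rise increases $e_n$ by $(1+o(1))\alpha_n$. So both occur infinitely often. The late falls $n_1<n_2<\cdots$ are isolated, and $e_{n_k}=(1+o(1))L_{n_k}$. The sum of the $\alpha_n$ between consecutive falls is $O(L_{n_k})$, whence $e_{n_{k+1}}/e_{n_k}\to1$. Eventually $L_n/2\le e_n\le2L_n$. Thus (2.1) and (ii) hold.

Suppose that the sequence is attainable. At a rise $n$, we have $(1-\varepsilon_n)e_n\le\|p_n\|\le e_n$. By (1.3) and (C3),
$$\|d_n\|+\|y_n-p_n\|=O(\sqrt{\varepsilon_n}\,e_n).\tag{3.1}$$
Expanding $e_{n+1}^2=\|\alpha_nu+(1-\alpha_n)p_n\|^2$ gives
$$\langle u,p_n\rangle\ge(1-\varepsilon_n)e_n-\varepsilon_ne_n^2/\alpha_n=(1-o(1))e_n.$$
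Hence, at rises, each of $p_n,y_n,x_n,x_{n+1}$ equals $e_n(u+o(1))$.

Let $i=n_k$ with $k$ large. Then $i-1$ is a rise and $\|p_i\|\le(1/2+o(1))e_i$. Therefore
$$(1/2-o(1))e_i\le\|p_i-p_{i-1}\|\le\|y_i-y_{i-1}\|\le2\|d_i\|+o(e_i).$$
So $\|d_i\|\ge e_i/5$, and in particular $r_i\ne0$.

For $j\in\{n_k-1,n_{k+1}\}$, we have $\|x_i-x_j\|=o(e_i)\le\|d_i\|/2$. Since $\|A^*r_i\|=\|r_i\|^2/\|d_i\|$, firm nonexpansiveness yields
$$\|r_i-r_j\|^2\le\langle A^*r_i-A^*r_j,x_i-x_j\rangle\le\tfrac12\|r_i\|^2+\|A\|\,\|r_j\|\,\|x_i-x_j\|.$$
Consequently,
$$\|r_i\|^2\le\big(4\|r_i\|+2\|A\|\,\|x_i-x_j\|\big)\|r_j\|\le\|r_j\|$$
for large $k$.

Iterating this inequality along the falls, and then taking $j=n_k-1$, we obtain $\|r_{n_k-1}\|\ge\exp(-c2^k)$ for some $c>0$ and all large $k$. On the other hand, (1.2) and (3.1) give
$$\|r_{n_k-1}\|=O\big(\exp(-4^{n_k-1}/2)\big).$$
Since $n_k\ge k$, these two estimates are incompatible.
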